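# TIGHT BOUNDS ON THE SIZE OF WEIGHT-INDEPENDENT RELAXATIONS FOR MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson showed that a linear program with one constraint per clause approximates MAX SAT within $\frac34$. We determine how many constraints such a guarantee requires. We consider relaxations for $n$ boolean variables whose feasible region is independent of the clause weights and whose objective is linear in them. Bounds on single variables are not counted as constraints. For every fixed $\rho$ with $\frac{\sqrt2}{2}<\rho\le\frac34$, a linear program with at most $T$ variables needs $\Theta(n^2/\log T)$ constraints to guarantee $\rho$, provided that $n^3\le T\le e^{cn}$ for a constant $c=c(\rho)>0$. The ratio $\frac{\sqrt2}{2}$ needs no constraints at all. For arbitrary convex relaxations, efficiently solvable or not, we show that dimension $n^d$ gives a ratio $\rho_d$ and that every larger constant requires dimension $\Omega(n^{d+1})$. Here $\rho_1=\frac{\sqrt2}{2}$, $\rho_2=0.8265\ldots$, and $1-\rho_d\sim 2\ln^2d/d^2$.

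**Key words.** Maximum satisfiability, linear programming relaxations, duality gap, extended formulations, lower bounds

**AMS subject classifications.** 90C27, 90C05, 68Q17

## 1. Introduction

In MAX SAT we are given clauses over $n$ boolean variables. Each clause $C$ is a nonempty disjunction of literals on distinct variables and has a weight $w_C\ge0$. The goal is to find the largest total weight $Z^*_{IP}$ that a truth assignment can satisfy. A relaxation supplies an upper bound $Z^*_R$ on this number. We call it a *$\rho$-relaxation* if $Z^*_{IP}\ge\rho Z^*_R$ for all weights. Throughout, the feasible region may depend on the clauses but not on their weights, and the weights enter the objective linearly.

The first $\frac34$-approximation algorithm is due to Yannakakis [17]. Goemans and Williamson [8] obtained the same ratio from the linear program

$$
(LP)\qquad \max\sum_C w_Cz_C\quad\text{subject to}\quad z_C\le\sum_{\ell\in C}y_\ell\ \text{ for all }C,\qquad 0\le y,z\le1,
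$$

where $y_\ell$ means $y_i$ for $\ell=x_i$ and $1-y_i$ for $\ell=\bar x_i$. Apart from its bounds, $(LP)$ has one constraint, or *row*, per clause. Semidefinite programming gives better ratios [9, 2], and a recent preprint announces $\frac56$ [18].

Goemans and Williamson asked whether $(LP)$ can be strengthened. Results of Chan, Lee, Raghavendra and Steurer [4] and of Kothari, Meka and Raghavendra [11] imply that no linear program of polynomial size reaches $\frac34+\varepsilon$. These results belong to the theory of extended formulations [16, 3]. They count all inequalities, bounds included, and give no information about ratios up to $\frac34$. Below $\frac34$, the closest work concerns streaming. Chou, Golovnev and Velusamy [7] obtain the ratio $\frac{\sqrt2}{2}$ from the $\ell_1$ norm of a vector of biases, and show that one-pass algorithms need $\Omega(\sqrt n)$ space to beat it by a constant. Chou, Golovnev, Sudan and Velusamy [6] characterize the ratios obtainable by small sketches through pairs of distributions with equal marginals. Singer, Tulsiani and Velusamy [14] relate sketching to the basic linear program. Such space bounds cannot go much beyond $n$, since a sample of nearly linearly many clauses approximates the optimum.

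We ask how far $(LP)$ can be shrunk. Our main result is that, with $T$ variables and $n^3\le T\le e^{cn}$, every fixed ratio in $(\frac{\sqrt2}{2},\frac34]$ costs $\Theta(n^2/\log T)$ rows. The upper bound holds for clauses of all lengths, and the lower bound holds already for MAX 2SAT. Among linear programs with polynomially many variables, therefore, $o(n^2/\log n)$ rows are asymptotically no better than none, while $O(n^2/\log n)$ rows are as good as any number. To our knowledge, this is the first lower bound on the number of rows of such relaxations. We also find the order of the smallest dimension of a convex $\rho$-relaxation, for every fixed $\rho<1$.

Section 2 defines the model and recalls the ratio $\frac{\sqrt2}{2}$. Section 3 constructs the small $\frac34$-relaxation, and Section 4 proves the matching lower bound. Section 5 treats convex relaxations. Section 6 discusses the limits of the results.

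## 2. Relaxations and Their Size

We write assignments as $x\in\{-1,1\}^n$, with $1$ meaning true. Let $C(x)\in\{0,1\}$ indicate whether $x$ satisfies $C$. For a function $f$ on assignments, $\mathbf Ef$ is its average and $\hat f(U)=\mathbf E[f(x)x^U]$, where $x^U=\prod_{i\in U}x_i$.

**Definition 2.1.** *A relaxation of a collection $\mathcal C$ of clauses consists of a convex set $K\subseteq\mathbb R^T$, an affine function $z_C$ for each $C\in\mathcal C$, and a point $\xi(x)\in K$ for each assignment $x$, such that $z_C(\xi(x))\ge C(x)$. Its dimension is $T$, and its value is*

$$Z^*_R(w)=\sup_{\xi\in K}\sum_Cw_Cz_C(\xi).$$

*It is linear with $m$ rows and $T$ columns if $K=\{\xi:A\xi=b,\ l\le\xi\le u\}$ for an $m\times T$ matrix $A$. Infinite bounds are allowed.*

An inequality constraint is put in this form with one row and one slack column. No symmetry is assumed, and the coefficients are arbitrary real numbers. The definition in [4, 11] demands that the objective be exact at the points $\xi(x)$. Our lower bounds do not need this, and our constructions make use of the weaker requirement.

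The following is essentially the bias bound of [7], written as a relaxation. Put $\lambda=1-\frac{\sqrt2}{2}$.

**Proposition 2.2.** *The collection of all clauses has a linear $\frac{\sqrt2}{2}$-relaxation with $n$ columns and no rows.*

*Proof.* Let $\rho=\frac{\sqrt2}{2}$ and $P_k(j)=\theta_k+(1-\theta_k)j$, where $\theta_1=0$, $\theta_2=\rho$, $\theta_3=0.9$, and $\theta_k=1$ for $k\ge4$. Take $K=[0,1]^n$, and let $z_C=P_k(\sum_{\ell\in C}y_\ell)$ if $C$ has $k$ literals. This is a relaxation, and its optimum is attained at an assignment.

Flip each variable of that assignment independently with probability $\lambda$. A clause that had $j$ true literals is now satisfied with probability $1-\lambda^j\rho^{k-j}$. We claim that this is at least $\rho P_k(j)$. By concavity in $j$, it suffices to check $j=0$ and $j=k$:

$$\rho\theta_k\le1-\rho^k,\qquad \rho\,(\theta_k+(1-\theta_k)k)\le1-\lambda^k.$$

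These are immediate for $k=1$ and are equalities for $k=2$. For $k=3$ they read $0.636\ldots\le0.646\ldots$ and $0.848\ldots\le0.974\ldots$. For $k\ge4$, both right sides are at least $\frac34$. ∎

The constant $\frac{\sqrt2}{2}$ enters our lower bounds through the identity

$$\lambda(1-p)+(1-\lambda)\left(\tfrac12+p(1-p)\right)=\tfrac{\sqrt2}{2}-(1-\lambda)(p-\lambda)^2.\tag{1}$$

## 3. A Small $\frac34$-Relaxation

We first show that only the two-literal clauses need rows. The rounding function below is from [8], and averaging over the pairs in a clause is from [9]. Pairwise scores for long clauses are also used in streaming [12].

**Lemma 3.1.** *Let $y\in[0,1]^n$, and suppose that $z_{\ell\vee\ell'}\le\min(1,y_\ell+y_{\ell'})$ for every two-literal clause. For a clause $C$ with $k\ne2$ literals, define*

$$
z_C=\begin{cases}y_\ell&\text{if }C=\ell,\\[2pt] \frac34+\frac1{4(k-1)}\sum_{\{\ell,\ell'\}\subseteq C}z_{\ell\vee\ell'}&\text{if }k=3,4,\\[2pt] 1&\text{if }k\ge5.\end{cases}\tag{2}
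$$

*If each $x_i$ is independently set true with probability $\frac14+\frac12y_i$, then every clause $C$ is satisfied with probability at least $\frac34z_C$.*

*Proof.* Let $Y=\sum_{\ell\in C}y_\ell$. By the inequality of arithmetic and geometric means, the probability is at least

$$\psi(Y)=1-\left(\tfrac34-\tfrac{Y}{2k}\right)^k.$$

For $k=1$ this is at least $\frac34Y$. For $k\ge5$ it is at least $1-(\frac34)^5>\frac34$.

In the other cases $z_C\le\theta+(1-\theta)\min(Y,k/2)$, with $\theta=0$ for $k=2$ and $\theta=\frac34$ for $k=3,4$. Since $\psi$ is increasing and concave on $[0,k]$, we need only check $Y=0$ and $Y=k/2$. For $k=2,3,4$, the conditions at $Y=0$ are $\frac7{16}\ge0$, $\frac{37}{64}\ge\frac9{16}$ and $\frac{175}{256}\ge\frac9{16}$. At $Y=k/2$ they are $\frac34\ge\frac34$, $\frac78\ge\frac{27}{32}$ and $\frac{15}{16}\ge\frac{15}{16}$. ∎

We can now trade rows for columns.

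**Theorem 3.2.** *For every integer $1\le h\le n/2$, the collection of all clauses has a linear $\frac34$-relaxation with at most $6n^2/h$ rows and at most $n^24^h$ columns.*

*Proof.* Divide the variables into $\lceil n/h\rceil$ blocks of size at most $h$. We use columns $y_1,\ldots,y_n\in[0,1]$. For each union $B$ of two blocks and each assignment $a$ to $B$, we add a column $\pi_{B,a}\ge0$. The rows are

$$\sum_a\pi_{B,a}=1,\qquad\sum_{a:\,a_i=1}\pi_{B,a}=y_i\quad(i\in B).$$

There are at most $\min(2n^2/h^2,\binom n2)$ sets $B$. Each has at most $3h$ rows and $4^h$ columns, which gives the stated counts.

For each two-literal clause $C$, fix a set $B$ containing its variables, and let $z_C$ be the sum of $\pi_{B,a}$ over the assignments $a$ that satisfy $C$. Define the other $z_C$ by (2). Every assignment $x$ gives a feasible $0$–$1$ point. At that point $z_C\ge C(x)$, because a true literal satisfies $k-1$ pairs in its clause. The rows imply the hypothesis of Lemma 3.1, so $Z^*_{IP}\ge\frac34Z^*_R$. ∎

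## 4. A Matching Lower Bound

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Suppose that the collection of clauses with at most two literals has a linear $(\frac{\sqrt2}{2}+\varepsilon)$-relaxation with $m$ rows and $T$ columns, where $2\le T\le e^{cn}$. Then*

$$m\ge\frac{cn^2}{\ln T}.$$

Taking $h=\lfloor\frac12\log_2(T/n^2)\rfloor$ in Theorem 3.2 gives our main result.

**Corollary 4.2.** *Fix $\rho\in(\frac{\sqrt2}{2},\frac34]$. There is $c>0$ such that, for $n^3\le T\le e^{cn}$, the least number of rows in a linear $\rho$-relaxation with at most $T$ columns is $\Theta(n^2/\log T)$. This holds both for all clauses and for the clauses with at most two literals.*

To prove Theorem 4.1, we consider many small instances. Duality associates with each one a vector in the row space of $A$. We also associate with it a perturbation of a feasible point. Each vector has a large inner product with its own perturbation and a small one with the others, on average. This forces the row space to have high dimension.

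Since $Z_R^*\ge Z_{IP}^*$, we may assume that $\frac{\sqrt2}{2}+\varepsilon\le1$. Set

$$N=\lceil1/\varepsilon\rceil+1,\qquad\tau=\frac{\varepsilon}{64N2^N},\qquad J=\frac{4N}{\tau^2}\ln\frac T\tau,\qquad\beta=1-\frac\varepsilon2.$$

Then $J=O_\varepsilon(\ln T)$. If $c$ is small enough, the hypothesis on $T$ gives $n\ge2N$ and $J\le\tau n$.

**The instances.** Let $I=(S,a)$, where $S$ is a set of $N$ variables and $a$ is an assignment to $S$. We define weights $w^I$ of total one. Weight $\lambda$ is spread evenly over the unit clauses on $S$ that $a$ satisfies. Weight $1-\lambda$ is spread evenly over the two-literal clauses on $S$ whose literals are both true or both false under $a$.

An assignment that differs from $a$ on a fraction $p$ of $S$ satisfies weight

$$\lambda(1-p)+(1-\lambda)\left(\tfrac12+\tfrac N{N-1}\,p(1-p)\right).$$

By (1), this is at most $\frac{\sqrt2}{2}+\frac\varepsilon4$. Hence $Z^*_R(w^I)\le\beta$ for every $I$.

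**The certificates.** A *slack* is a function $q=\xi_t-l_t$ or $q=u_t-\xi_t$ belonging to a finite bound. There are at most $2T$ slacks. We abbreviate $q(\xi(x))$ to $q(x)$. A *certificate* is a combination

$$G=\alpha_0+\sum_q\alpha_qq$$

with nonnegative coefficients such that $G(\xi(x))\le2$ for all $x$.

The instance consisting of the single clause $C$ shows that $z_C\le2$ on $K$. By linear programming duality, there are nonnegative combinations $G_C$ and $G_I$ of the slacks and the constant $1$ such that

$$G_C=2-z_C,\qquad G_I=\beta-\sum_Cw^I_Cz_C\qquad\text{on }\{\xi:A\xi=b\}.$$

Both are certificates, since

$$G_C(\xi(x))\le2-C(x),\qquad G_I(\xi(x))\le1.\tag{3}$$

We fix one $G_C$ for each clause, independently of $I$. The affine function

$$D_I=\sum_Cw^I_CG_C-G_I-(2-\beta)\tag{4}$$

vanishes wherever $A\xi=b$. Its gradient $d_I$ therefore lies in the row space of $A$.

The next lemma attaches a few boolean variables to each column. It rests on Chang's inequality [5], which is applied to slack functions in the same way in [4].

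**Lemma 4.3.** *Each column $t$ has a set $J_t$ of at most $J$ variables with the following property. Write $J_q=J_t$ when $q$ is a slack of column $t$. Then, for every certificate and every set $U$ with $1\le|U|\le N$,*

$$\sum_{q:\,U\not\subseteq J_q}\alpha_q|\hat q(U)|\le6\tau.\tag{5}$$

*Proof.* Slacks that vanish at all assignments can be ignored. Call any other slack *regular* if $\mathbf Eq\ge\frac\tau T\max_xq(x)$.

For a regular slack, put $f=q/\mathbf Eq$. Call $U$ *large* if $1\le|U|\le N$ and $|\hat f(U)|>\tau$. Choose a maximal family $\mathcal F$ of large sets that is linearly independent over $GF(2)$. Every large set is contained in the union of $\mathcal F$, and the characters $x^U$ with $U\in\mathcal F$ are independent uniform signs.

Let $L=\sum_{U\in\mathcal F}\hat f(U)x^U$ and $v=\sum_{U\in\mathcal F}\hat f(U)^2$. Since $f$ is a density bounded by $T/\tau$, Jensen's inequality gives

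$$v=\mathbf E[fL]\le\ln\mathbf E[fe^L]\le\ln\frac T\tau+\frac v2.$$

Thus $|\mathcal F|\le2\tau^{-2}\ln(T/\tau)$. Let $J_t$ be the union of the large sets of the regular slacks of column $t$. There are at most two such slacks, so $|J_t|\le J$.

Regular slacks contribute at most $\tau\sum_q\alpha_q\mathbf Eq\le2\tau$ to (5). Every slack has $\alpha_q\max_xq(x)\le2$. A slack that is not regular therefore contributes at most $\alpha_q\mathbf Eq\le2\tau/T$, and these contributions total at most $4\tau$. ∎

**The perturbations.** For $I=(S,a)$, let $\xi^a=\mathbf E[\xi(x)\mid x_S=a]$. This point lies in $K$. Let $a\oplus i$ denote $a$ with coordinate $i$ reversed. For a set $S'$ of variables, let $\kappa_t(S')$ be $1$ if $|S'\cap J_t|=1$ and $0$ otherwise. Define $\delta^I\in\mathbb R^T$ by

$$\delta^I_t=\frac12\sum_{i\in S}\kappa_t(S\setminus i)\left(\xi^{a\oplus i}_t-\xi^a_t\right).\tag{6}$$

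The matrix

$$M(I,I')=\langle d_I,\delta^{I'}\rangle$$

has rank at most $m$. In the next two lemmas, $I$ and $I'$ are uniformly distributed. For every slack $q$ and every $i\in S$, we have

$$\tfrac12\left(q(\xi^{a\oplus i})-q(\xi^a)\right)=-\sum_{U:\,i\in U\subseteq S}\hat q(U)a^U=-a_i\,\mathbf E\left[q(x)x_i\mid x_{S\setminus i}=a_{S\setminus i}\right].\tag{7}$$

**Lemma 4.4.** $\mathbf E_I\,M(I,I)\le-\varepsilon/4$.

*Proof.* Since $D_I(\xi^a)=0$, we have $M(I,I)=D_I(\xi^a+\delta^I)$. We compare $\xi^a+\delta^I$ with the point $\zeta$ given by

$$
\zeta_t=\begin{cases}\frac12\left(\xi_t^{a\oplus i}+\xi_t^{a\oplus j}\right)&\text{if }S\cap J_t=\{i,j\},\ i\ne j,\\[2pt] \xi^a_t&\text{if }|S\cap J_t|\ne2.\end{cases}
$$

The point $\zeta$ satisfies all the bounds, so $G_I(\zeta)\ge0$.

By (6), the two points differ only in columns with $|S\cap J_t|=1$. In such a column, the difference consists of the terms of (6) with $i\notin J_t$. By (7) and (5), the values of any certificate at the two points differ by at most $N2^{N-1}\cdot6\tau$. It follows from (4) that

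$$M(I,I)\le\sum_Cw^I_CG_C(\zeta)-(2-\beta)+6N2^N\tau.\tag{8}$$

Now draw $I$ uniformly and then draw $C$ according to $w^I$. Let $V$ be the set of variables of $C$, and let $\alpha_q$ be the coefficients of $G_C$. Put $\omega=\xi^a$ if $C$ is a unit clause, and $\omega=\frac12(\xi^{a\oplus i}+\xi^{a\oplus j})$ if $V=\{i,j\}$. In either case $\omega$ is an average of points $\xi(x)$ with $C(x)=1$. So (3) gives $G_C(\omega)\le1$. We bound the expectation of $G_C(\zeta)-G_C(\omega)$ one slack at a time.

Call $q$ *stray* if $J_q$ meets $S\setminus V$. Given $C$, the set $S\setminus V$ is uniform, so $q$ is stray with probability at most $NJ/n$. We always have $q(\zeta)\le2^N\mathbf Eq$ and $q(\omega)\ge0$. Since $\sum_q\alpha_q\mathbf Eq\le2$, the stray slacks contribute at most $2^{N+1}NJ/n\le2N2^N\tau$ in expectation.

Suppose that $q$ is not stray. Then $q(\zeta)=q(\omega)$ unless $V=\{i,j\}$ has two elements and $V\not\subseteq J_q$. In that case $q(\zeta)=q(\xi^a)$. Let $\sigma_i,\sigma_j$ be the signs of the literals of $C$. Given $C$ and $S$, the pair $(a_i,a_j)$ is uniform on $\pm(\sigma_i,\sigma_j)$, and the rest of $a$ is independent and uniform. The conditional expectations of $q(\xi^a)$ and $q(\omega)$ are therefore

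$$\mathbf Eq+\sigma_i\sigma_j\hat q(V)\qquad\text{and}\qquad\mathbf Eq-\sigma_i\sigma_j\hat q(V).$$

By (5), these slacks contribute at most $12\tau\le2N2^N\tau$.

Thus the expectation of $G_C(\zeta)$ is at most $1+4N2^N\tau$. By (8),

$$\mathbf E_IM(I,I)\le-\frac\varepsilon2+10N2^N\tau\le-\frac\varepsilon4.\qquad∎$$

The coefficient $\kappa_t(S\setminus i)$ in (6) does not test whether $i$ itself lies in $J_t$. This permits the use of Bessel's inequality in the next proof, which is what makes the dependence on $\ln T$ tight.

**Lemma 4.5.** *For every $I$, we have $\mathbf E_{I'}\,M(I,I')^2\le18N^3J/n^2$.*

*Proof.* By (3) and (4), we can write $D_I=\gamma_0+\sum_q\gamma_qq$, where $\sum_q|\gamma_q|q(x)\le3$ for all $x$. For a set $S'$ of $N-1$ variables, define

$$g_{S'}(x)=\sum_{q:\,|S'\cap J_q|=1}\gamma_qq(x).$$

Then $|g_{S'}|\le3$. A uniform set $S'$ meets $J_q$ with probability at most $NJ/n$, so

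$$\mathbf E_{S'}\mathbf E\,g_{S'}^2\le3\,\mathbf E_{S'}\mathbf E|g_{S'}|\le\frac{9NJ}n.\tag{9}$$

For $I'=(S,a)$, equations (6) and (7) give

$$M(I,I')=-\sum_{i\in S}a_i\,\mathbf E\left[g_{S\setminus i}(x)\,x_i\mid x_{S\setminus i}=a_{S\setminus i}\right].$$

Let $S'$ be uniform, let $a'$ be a uniform assignment to $S'$, and let $i$ be uniform outside $S'$. By the Cauchy–Schwarz inequality,

$$\mathbf E_{I'}M(I,I')^2\le N^2\,\mathbf E_{S',a',i}\Big(\mathbf E[g_{S'}(x)\,x_i\mid x_{S'}=a']\Big)^2.$$

The functions $x_i$ with $i\notin S'$ are orthonormal on the subcube $x_{S'}=a'$. By Bessel's inequality, the right side is at most $\frac{N^2}{n-N+1}\mathbf E_{S'}\mathbf E\,g_{S'}^2$. The lemma follows from (9) and $n\ge2N$. ∎

*Proof of Theorem 4.1.* A square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{I,I'}M(I,I')^2$, because the absolute value of its trace is at most the sum of its singular values. (See Alon [1] for this way of bounding rank.) Dividing by the square of the number of instances and applying Lemmas 4.4 and 4.5, we obtain

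$$\frac{\varepsilon^2}{16}\le m\cdot\frac{18N^3J}{n^2}.$$

Since $J=O_\varepsilon(\ln T)$, the theorem follows. ∎

## 5. Convex Relaxations of Low Dimension

We now let $K$ be any convex set and count only its dimension. The construction of Proposition 2.2 suggests the following definition.

**Definition 5.1.** *A number $\rho\in(0,1]$ is attainable in degree $d$ if, for every $k_0$, there are a random variable $p\in[0,1]$ and real polynomials $P_1,\ldots,P_{k_0}$ of degree at most $d$ such that, for $1\le k\le k_0$ and $j=0,\ldots,k$,*

$$P_k(j)\ge\min(1,j),\tag{10}$$

$$\rho P_k(j)\le1-\mathbf E\left[p^j(1-p)^{k-j}\right].\tag{11}$$

*Let $\rho_d$ be the largest such number.*

The choice $p=\frac12$, $P_k=1$ attains $\frac12$. The largest attainable number exists by compactness, and all smaller positive numbers are attainable.

**Theorem 5.2.** *The collection of all clauses has a $\rho_d$-relaxation of dimension at most $n^d$. For every fixed $\rho\in(\rho_d,1]$, every $\rho$-relaxation of this collection has dimension $\Omega(n^{d+1})$.*

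**Theorem 5.3.** *We have $\rho_0=\frac12$ and $\rho_1=\frac{\sqrt2}{2}$. The number $\rho_2=0.8265\ldots$ is the root in $[0,1]$ of*

$$4\rho^5+5\rho^2(1-\rho)^3=9(1-\rho).\tag{12}$$

**Theorem 5.4.** *As $d\to\infty$, we have $1-\rho_d=(2+o(1))\ln^2d/d^2$.*

We make three comments before giving the proofs.

1. Since $\rho_2<\frac56$, a $\frac56$-relaxation needs dimension $\Omega(n^3)$. A semidefinite program over one matrix of order $O(n)$, with no further variables, cannot reach that ratio in our model, whichever valid constraints are added.

2. For fixed small $\varepsilon$, the least dimension of a $(1-\varepsilon)$-relaxation is $\Theta(n^d)$ for an integer $d$, although there are $3^n-1$ clauses. As $\varepsilon\to0$, we have $d\sim\ln(1/\varepsilon)/\sqrt{2\varepsilon}$.

3. For $d\ge2$, optimizing over the sets $K$ that we construct is NP-hard. The upper bounds in this section do not give new approximation algorithms.

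*Proof of Theorem 5.2.* Take $p$ and $P_k$ from Definition 5.1, with $k_0=n$ and $\rho=\rho_d$. Let $\xi(x)=(x^U)_{1\le|U|\le d}$, and let $K$ be the convex hull of these points. Suppose that $C$ has $k$ literals, of which $j_C(x)$ are true. Then $P_k(j_C(x))$ is an affine function of $\xi(x)$, which we take as $z_C$. By (10), this is a relaxation. Its optimum is attained at some $\xi(x)$. Draw $p$, and flip each variable of $x$ independently with probability $p$. By (11), the expected satisfied weight is at least $\rho_dZ^*_R$.

Now let $\rho>\rho_d$, and choose $k_0$ for which (10) and (11) have no solution. The possible right sides of (11), viewed as vectors indexed by $(k,j)$, form a compact convex set. It is disjoint from the polyhedron of vectors that dominate $(\rho P_k(j))$ for some polynomials of degree at most $d$ satisfying (10). The two sets can be strictly separated. Since the polyhedron is closed upward, the separating functional is nonnegative. We obtain a probability distribution $\mu$ on the pairs $(k,j)$ with $F<\rho H$, where

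$$F=\max_{p\in[0,1]}\mathbf E_\mu\left[1-p^j(1-p)^{k-j}\right],\qquad H=\inf_P\mathbf E_\mu P_k(j),$$

and the infimum is over the polynomials just described. (For $d=1$, this step parallels the criterion of [6].)

For an assignment $x$, define weights $w^x$ as follows. Draw $(k,j)$ from $\mu$, and then draw a uniform clause with $k$ literals, exactly $j$ of which are true under $x$. An assignment that differs from $x$ on a fraction $p$ of the variables falsifies this clause with probability within $k^2/n$ of $p^j(1-p)^{k-j}$. Hence

$$Z^*_{IP}(w^x)\le F+k_0^2/n.\tag{13}$$

Consider a $\rho$-relaxation of dimension $T$, with $n\ge2k_0$. The functions $f_C(x)=z_C(\xi(x))$ take values in $[0,2]$ and span a space of dimension at most $T+1$. Let $\Pi$ be the orthogonal projection onto this space. Then

$$|\hat f_C(U)|\le2\|\Pi x^U\|_2,\qquad\sum_U\|\Pi x^U\|_2^2\le T+1.$$

For a uniform clause $C$ of length $k\le k_0$ with variable set $V$, the Cauchy–Schwarz inequality now gives

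$$\mathbf E_C\sum_{U\subseteq V,\ |U|>d}|\hat f_C(U)|\le\eta,\qquad\text{where }\ \eta=2^{k_0+1}\sqrt{(T+1)\Big/\tbinom n{d+1}}.\tag{14}$$

Let $h_k(j)$ be the mean of $f_C(x)$ over all pairs $(C,x)$ in which $C$ has length $k$ and $j_C(x)=j$. Then $h_k(j)\ge\min(1,j)$. For fixed $C$, the mean of $x^U$ given $j_C(x)=j$ is zero unless $U\subseteq V$. For $U\subseteq V$, symmetrization shows that this mean is a polynomial in $j$ of degree at most $|U|$. Its absolute value is at most $1$.

By (14), $h_k$ is therefore within $\eta$ of a polynomial of degree at most $d$. That polynomial plus $\eta$ satisfies (10). It follows that

$$\mathbf E_xZ^*_R(w^x)\ge\mathbf E_x\sum_Cw^x_Cf_C(x)=\mathbf E_\mu h_k(j)\ge H-2\eta.$$

Together with (13), this gives $\rho(H-2\eta)\le F+k_0^2/n$. Since $F<\rho H$, the number $\eta$ is bounded away from zero for large $n$. Thus $T=\Omega(n^{d+1})$. ∎

*Proof of Theorem 5.3.* In every degree, the case $k=j=1$ gives

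$$\rho\le1-\mathbf Ep.\tag{15}$$

In degree $0$, the case $k=1$, $j=0$ also gives $\rho\le\mathbf Ep$. So $\rho_0=\frac12$.

In degree $1$, we have $P_2(0)+P_2(2)=2P_2(1)\ge2$, so $\rho\le\frac12+\mathbf E[p(1-p)]$. Combining this with (15) and (1) gives $\rho_1\le\frac{\sqrt2}{2}$. The proof of Proposition 2.2 gives equality.

The difference of the two sides of (12) is increasing on $[0,1]$. Its root $r$ lies between $0.8265$ and $0.8266$. Put $s=1-r$. Every polynomial of degree at most $2$ satisfies

$$\tfrac49P(0)+\tfrac59P(3)=\tfrac56P(1)+\tfrac16P(5).$$

So in degree $2$, the conditions for $k=5$ imply

$$\rho\le1-\mathbf E\varphi(p),\qquad\text{where }\ \varphi(p)=\tfrac49(1-p)^5+\tfrac59p^3(1-p)^2.\tag{16}$$

We have $\varphi(s)=s$, and $\sigma=-\varphi'(s)\ge\frac{20}9r^4-\frac53s^2>0.9$. The function $9\varphi''(p)=80-210p+120p^2+20p^3$ decreases on $[0,\frac12]$ to the value $7.5$. Thus $\varphi$ is convex on that interval. Its tangent at $s$ is negative on $[\frac12,1]$, where $\varphi\ge0$. Consequently $\varphi(p)+\sigma p\ge(1+\sigma)s$ on all of $[0,1]$. With (15) and (16), this gives $\rho_2\le r$.

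To attain $r$, take $p=s$ and

$$rP_k(j)=r+b_k\frac{(j-1)(k-j)}k,\qquad b_k=\max(0,r^k-s).$$

Condition (10) holds because $0\le b_k\le r$. Condition (11) holds at $j=0$ by the choice of $b_k$. For $j\ge1$, it reads

$$b_k\frac{(j-1)(k-j)}k+s^jr^{k-j}\le s.\tag{17}$$

This is clear if $j\in\{1,k\}$. It is also clear if $k\ge10$, since then $b_k=0$. For $(k,j)=(5,3)$, it is an equality by (12). The remaining cases are covered by the following table.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| upper bound on $b_k$ | .393 | .295 | .214 | .147 | .092 | .046 | .008 |
| largest remaining $(j-1)(k-j)/k$ | 1/3 | 1/2 | 3/5 | 1 | 9/7 | 3/2 | 16/9 |

In these cases, the first term of (17) is at most $0.1475$ and the second is at most $s^2r<0.0251$. Their sum is less than $s$. ∎

For Theorem 5.4, we need to know how fast a polynomial can grow just outside a set of integer points. Estimates of this kind underlie approximate inclusion–exclusion [13, 10]. We require the exact constant in the exponent.

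**Lemma 5.5.** *Let $0\le d<k$. Let $\Lambda$ be the maximum of $Q(0)^2/\sum_{j=1}^kQ(j)^2$ over nonzero polynomials $Q$ of degree at most $d$. Then*

$$\exp\left(\frac{d^2}k\right)\le\Lambda+1\le\exp\left(\frac{(d+1)^2}{k-d}\right).$$

*Proof.* Let $\Delta$ be the forward difference operator. The discrete Chebyshev polynomials $t_i(y)=i!\,\Delta^i\left[\binom yi\binom{y-k}i\right]$, for $0\le i<k$, are orthogonal on $\{0,\ldots,k-1\}$. Their squared norms are $k(k^2-1^2)\cdots(k^2-i^2)/(2i+1)$ [15, §2.8]. At $y=-1$, only one term of the difference is nonzero, and $|t_i(-1)|=(k+1)\cdots(k+i)$. Expanding $Q(y+1)$ in this basis gives

$$\Lambda=\sum_{i=0}^d\frac{(2i+1)(k+1)\cdots(k+i)}{k(k-1)\cdots(k-i)}=\prod_{i=0}^d\frac{k+1+i}{k-i}-1,$$

since the sum telescopes. The logarithm of the $i$th factor lies between $\frac{2i+1}{k+1/2}$ and $\frac{2i+1}{k-d}$. The lemma follows by summing and using $\frac{(d+1)^2}{k+1/2}\ge\frac{d^2}k$. ∎

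*Proof of Theorem 5.4.* Let $d$ be large. We first attain

$$\rho=\frac{1-p}{1+2d^{-2}}\ge\frac12,\qquad\text{with the constant }\ p=\frac{2\ln^2(2d)}{d^2}.$$

For $j\ge1$, conditions (10) and (11) hold whenever $1\le P_k(j)\le1+2d^{-2}$. If $k\le d$, let $P_k$ interpolate $\min(1,j)$. If $(1-p)^k\le p$, let $P_k=1$. In both cases the conditions at $j=0$ hold as well.

In the remaining case, $d<k<\ln(1/p)/p\le d^2$. Lemma 5.5 gives a polynomial $Q$ of degree at most $d$ with $|Q|\le1$ on $\{1,\ldots,k\}$ and $Q(0)\ge\frac12e^{d^2/(2k)}$. Since

$$\frac{d^2}{2k}+pk\ge d\sqrt{2p}=2\ln(2d),$$

we have $Q(0)\ge2d^2(1-p)^k$. Put $P_k=1+d^{-2}(1-Q)$. Then $\rho P_k(0)\le1-(1-p)^k$. If $P_k(0)<0$, scale $Q$ down until $P_k(0)=0$. All conditions now hold, so $1-\rho_d\le(2+o(1))\ln^2d/d^2$.

For the converse, fix $0<a<1$ and put $\eta=2a^2\ln^2d/d^2$. Suppose that $\rho=1-\eta$ is attainable in degree $d$. Take $k=\lceil d^2/(2a\ln d)\rceil$ and $Q=(1-\rho P_k)/\eta$. By (10) and (11), we have $0\le Q\le1$ on $\{1,\ldots,k\}$. By (11), (15) and Jensen's inequality,

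$$Q(0)\ge\frac{\mathbf E(1-p)^k}\eta\ge\frac{(1-\eta)^k}\eta=d^{2-a+o(1)}.\tag{18}$$

Let $h=\lceil\sqrt k\,\rceil=o(d)$, and let $\mathsf T_h$ be the Chebyshev polynomial of the first kind of degree $h$. The polynomial

$$W(y)=\frac{k\left(1-\mathsf T_h(1-2y/k)\right)}{2h^2y}$$

has degree $h-1$. It satisfies $W(0)=1$ and $|W(j)|\le1/j$ for $1\le j\le k$. Applying Lemma 5.5 to $QW$ gives

$$Q(0)^2\le\frac{\pi^2}6\exp\left(\frac{(d+h)^2}{k-d-h}\right)=d^{2a+o(1)}.$$

Since $a<1$, this contradicts (18) for large $d$. Letting $a\to1$ completes the proof. ∎

## 6. Concluding Remarks

The upper end of the interval in Corollary 4.2 cannot be raised by a constant. Kothari, Meka and Raghavendra [11, Corollary 1.3] show that a linear relaxation of MAX CUT with gap less than $2-\varepsilon$ needs at least $2^{n^{c(\varepsilon)}}$ inequalities. Given a linear $(\frac34+\varepsilon)$-relaxation of MAX 2SAT, add variables $v_{ij}\in[0,1]$ with

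$$v_{ij}\le z_{x_i\vee x_j}+z_{\bar x_i\vee\bar x_j}-1,$$

and intersect with a large box. This is a relaxation of MAX CUT with $O(T+n^2)$ inequalities. For total edge weight one, its value $v\le1$ and the maximum cut $v^*\ge\frac12$ satisfy $1+v^*\ge(\frac34+\varepsilon)(1+v)$. So either $v\le1-\varepsilon$ or $v^*\ge\frac12+\varepsilon$, and in both cases $v/v^*\le2-2\varepsilon$. Hence $T\ge2^{n^{\Omega(1)}}$, however many rows are used.

Some restriction on $T$ is necessary in Theorem 4.1, since the simplex on all $2^n$ assignments is an exact relaxation with one row. It is also essential that the relaxation be chosen before the weights are known. Otherwise one could sample $O(n)$ clauses according to their weights and apply $(LP)$ to the sample, with only a small loss. For MAX 2SAT, the relaxation of Theorem 3.2 is exact at assignments, so Corollary 4.2 also holds for that problem when exactness is required.

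Two questions remain. The first is how the best ratio rises from $\frac{\sqrt2}{2}$ to $\frac34$ as $m\ln T/n^2$ ranges over the constants. The second is whether Theorem 4.1 extends to every boolean constraint satisfaction problem, with the sketching threshold of [6] in place of $\frac{\sqrt2}{2}$.
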